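# Termination Errors with Rewards of Arbitrary Size – A Universal Ballot Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract—* A learner who abandons an episode as soon as the accumulated reward ceases to be positive may discard an episode whose total is favorable. Kuang and Leung computed the probability of this error for rewards ±1 arriving in random order. We treat every finite list of real rewards with a positive total. We show that the probability of avoiding the error is determined, up to absolute constant factors, by one value of a renewal function. The formula is asymptotically exact, with a power rate, whenever no single reward dominates the sum of squares. No moment, lattice or symmetry condition is needed, and the size of the total is unrestricted. As a consequence we obtain a necessary and sufficient condition for a multiset to obey the ballot theorem in order of magnitude, which answers a question of Addario-Berry and Reed.

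*Keywords—Ballot theorem; ladder height; premature termination; renewal function; rewards margin; sampling without replacement*

## I. INTRODUCTION

In reinforcement learning, an unlucky start can cause a worthwhile episode to be abandoned. Kuang and Leung [1] model this by presenting $kx$ positive and $x$ negative rewards in random order, with $k>1$. Their main theorem states that the learner stops prematurely with probability $2/(k+1)$. Equivalently, $N$ rewards $\pm1$ with total $r>0$ keep a positive running sum with probability $r/N$, which is Bertrand's ballot theorem. Actual rewards differ in size, and then the reflection argument of [1] is unavailable.

Combinatorial methods extend the value $r/N$ to integer rewards not exceeding 1, and to related processes with one-sided jumps [2][3]. For general rewards with maximum $M$, cyclic shifts give the lower bound $r/(NM)$, which can be far from the truth.

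Jumps in both directions have mostly been studied for independent steps. Addario-Berry and Reed [4] obtain the order $r/N$ for a fixed centered step law of finite variance, conditioned on an endpoint $r=O(\sqrt N)$. Local asymptotics are known for a fixed law attracted to a stable law [5]. There are also rates under a third moment condition [6], and estimates for inhomogeneous walks under uniformity assumptions [7]. For dependent steps, optimal bounds were recently obtained when the steps are exchangeable and sign-invariant [8]. These results do not cover a prescribed list of rewards. Indeed, [4] exhibits multisets for which $r/N$ should be the wrong order, and asks for conditions on a multiset under which it is the right one.

The purpose of this paper is to find the right order for every multiset, and the right constant when no reward dominates. To our knowledge, neither was previously known. We compare the records of a walk sampled without replacement with those of the walk sampled with replacement. We borrow the cycle identity of Sparre Andersen, Bohnenblust and Spitzer [9], which is also used in [8], and Esseen's concentration inequality [10]. The combination of coupling, truncation and concentration in Lemma 3 is modeled on Le Cam's approach to compound Poisson approximation [11]. The new step is to control the comparison after conditioning on survival, however unlikely survival is.

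## II. TERMINATION ERROR PROBABILITY FOR ARBITRARY REWARDS

### A. Termination Condition and the Main Result

Let $x_1,\dots,x_N$ be real rewards with *rewards margin* $r=\sum_i x_i>0$. They arrive in a uniformly random order $\pi$. Write $x(T)=\sum_{i\in T}x_i$, $D_n=\{\pi(1),\dots,\pi(n)\}$ and $S_n=x(D_n)$. Rule I of [1] takes the following form.

**Rule I**: *Terminate at the first $n\ge1$ for which $S_n\le0$.*

The termination error is $p=1-q$, where $q=P(S_1,\dots,S_N>0)$.

Let $X$ be a uniformly chosen reward, and let $W_n$ be the random walk whose steps are independent copies of $X$. Put $L=\min\{n:W_n>0\}$, and let $H=W_L$ be the first ladder height. With independent copies $H_i$ of $H$, define

$$U(y)=\sum_{k\ge0}P(H_1+\dots+H_k<y).$$

Finally, put $M=\max_i x_i$, $B=\max_i|x_i|$ and $V=\sum_i x_i^2$. Throughout, $C$ is an absolute constant that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise.

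**Theorem 1.** For every list of real rewards with $r>0$,

$$\left|\log\frac{N(1-p)}{U(r)}\right|\le C\min\left\{1,\ \Big(\frac Mr\Big)^{1/5},\ \Big(\frac{r+B}{\sqrt V}\Big)^{1/4}\right\}. \tag{1}$$

In particular, $1-p\asymp U(r)/N$ always, and

$$\left|\log\frac{N(1-p)}{U(r)}\right|\le C\left(\frac{\max_i|x_i|}{(\sum_i x_i^2)^{1/2}}\right)^{1/9}. \tag{2}$$

**Proof.** The three bounds in (1) are established in Section II-D, using Sections II-B and II-C. To deduce (2), let $\varepsilon=B/\sqrt V\le1$. If $r\ge B\varepsilon^{-5/9}$, use the second bound. Otherwise $(r+B)/\sqrt V\le2\varepsilon^{4/9}$, and the third bound applies. ∎

For rewards $\pm1$ we have $H=1$ and $U(r)=r$. Thus $1-U(r)/N$ is exactly the value $2/(k+1)$ of [1].

Besides elementary renewal theory [12], we use three classical results.

**(F1)** [9] The number $f(T)$ of orderings of a set $T$ with all partial sums positive equals the number of permutations of $T$ in which every cycle $J$ has $x(J)>0$.

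**(F2)** [12, Ch. XVIII] Let $\mu_j$ be the law of $W_j$ restricted to $(0,\infty)$, and let $\nu_z=\sum_{j\ge1}z^j\mu_j/j$. For $0\le z<1$,

$$\sum_{n\ge0}z^nP(W_1,\dots,W_n>0,\ W_n\in\cdot\,)=\exp(\nu_z),$$

where the exponential is taken with respect to convolution.

**(F3)** [10] Let $\xi_i$ be independent, with independent copies $\xi_i'$. For any interval $I$ of length $h>0$,

$$P\Big(\sum_i\xi_i\in I\Big)\le C\Big(\sum_iE\min\{1,(\xi_i-\xi_i')^2/h^2\}\Big)^{-1/2}.$$

### B. Records and the Effect of Survival

Let $w_n$ be the indicator that $S_1,\dots,S_n>0$, with $w_0=1$. Put

$$a_n(y)=E[w_n\mathbf 1\{S_n<y\}],\qquad A_n(y)=\sum_{m=0}^na_m(y),\qquad G_z(y)=\sum_{n\ge0}z^na_n(y),$$

where $a_n=0$ for $n>N$. These functions vanish for $y\le0$. Define $U_z(y)$ in the same way as $G_z(y)$, using the infinite walk $W$.

Call $n$ a *record* if $S_n>S_m$ for all $m<n$; time 0 is a record. Reversing the first $n$ steps shows that

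$$G_z(y)=E\sum_{\text{records }n}z^n\mathbf 1\{S_n<y\}.$$

The same holds for $W$, so $U_1=U$.

**Lemma 1.** Let $g\ge0$ be a set function with $g(\emptyset)=0$ that is subadditive on disjoint unions. For $1\le n\le N$,

$$E[w_n\mathbf 1\{S_n<y\}g(D_n)]\le\sum_{m=0}^{n-1}\frac{E[w_m\mathbf 1\{S_m<S_n<y\}\,g(D_n\setminus D_m)]}{n-m}, \tag{3}$$

with equality if $g$ is additive.

**Proof.** The left side equals $\frac{(N-n)!}{N!}\sum_Tf(T)g(T)$, summed over sets with $|T|=n$ and $x(T)<y$. Apply (F1), and bound $g(T)$ by the sum of $g$ over the cycles:

$$f(T)g(T)\le\sum_{J\subseteq T,\ x(J)>0}(|J|-1)!\,f(T\setminus J)\,g(J).$$

For $m=n-|J|$, the quantity $\frac{(N-n)!}{N!}|J|!\,f(T\setminus J)$ is the probability that $D_n=T$, $D_m=T\setminus J$ and $w_m=1$. Summing gives (3). ∎

Taking $g(T)=|T|$ gives

$$na_n(y)=\sum_{m<n}E[w_m\mathbf 1\{S_m<S_n<y\}], \tag{4}$$

the analogue of a recursion for independent steps used in [5][6]. The case $n=N$, $y>r$ is the exact identity

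$$Nq=G_1(r). \tag{5}$$

Also, (4) gives $na_n\le A_{n-1}$, so $A_n/(n+1)$ is nonincreasing. Hence $A_l\ge A_n\min\{1,(l+1)/(n+1)\}$ for all $l,n$. For $0\le z<1$ it follows that

$$G_z=(1-z)\sum_{l\ge0}z^lA_l\ge\frac{A_n(1-z^{n+1})}{(n+1)(1-z)}\ge\frac{A_n}{1+(n+1)(1-z)}. \tag{6}$$

Here and below we use $1-e^{-u}\ge u/(1+u)$ for $u\ge0$.

Fix $y>0$. Let $Q_l$ be the probability law on pairs $(m,\pi)$, with $0\le m\le l$, given by

$$Q_l(m,\pi)=\frac{w_m\mathbf 1\{S_m<y\}}{N!\,A_l(y)}.$$

Under $Q_l$, given $m$ and $D_m$, the unused rewards are still in uniform order. Write $J_j=D_{m+j}\setminus D_m$ for the next $j$ indices. The next lemma bounds the bias in the rewards already used.

**Lemma 2.** Let $l\le N/4$. Let $v_1,\dots,v_N$ have sum zero, and put $\sigma^2=N^{-1}\sum_i v_i^2$. Then

$$Q_l(i\in D_m)\le\frac{4l}{3N}\quad\text{for every }i,\qquad E_{Q_l}|v(D_m)|\le4\sigma\sqrt l.$$

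**Proof.** Sum (3) over $n\le l$, and weaken $S_m<S_n<y$ to $S_m<y$. This gives

$$E_{Q_l}g(D_m)\le\sum_{j=1}^l\frac1jE_{Q_l}g(J_j).$$

The first claim follows with $g(T)=\mathbf 1\{i\in T\}$, since $Q_l(i\in J_j)\le j/(N-l)$.

Next take $g(T)=|v(T)|$. Given $m$ and $D_m$, the sum $v(J_j)$ has mean $-jv(D_m)/(N-m)$ and variance at most $jN\sigma^2/(N-m)\le4j\sigma^2/3$. Therefore

$$E_{Q_l}|v(D_m)|\le\tfrac13E_{Q_l}|v(D_m)|+\tfrac4{\sqrt3}\sigma\sqrt l,$$

which gives the second claim. ∎

**Lemma 3.** Let $0\le l\le n\le N/4$ and $1\le j\le n$. Let $I$ be an interval determined by $(m,D_m)$, and let $W_j$ be independent of $(m,D_m)$. Then

$$|Q_l(x(J_j)\in I)-Q_l(W_j\in I)|\le C(n/N)^{1/3}.$$

**Proof.** We work under $Q_l$ and put $\delta=n/N$. Draw independent uniform indices $Z_1,\dots,Z_j$. Generate $Y_t=\pi(m+t)$ by taking $Y_t=Z_t$ if $Z_t\notin D_{m+t-1}$, and a fresh uniform unused index otherwise. This gives the correct law. Set

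$$W_j=\sum_tx_{Z_t},\qquad \Delta=x(J_j)-W_j.$$

By Lemma 2, each $i$ lies in $D_{m+t-1}$ with probability at most $3\delta$. Thus $P(Z_t=i\ne Y_t)\le3\delta/N$. Also $P(Y_t=i\ne Z_t)\le2\delta\cdot2/N$. So for any function $\phi\ge0$ on the indices,

$$E[(\phi(Y_t)+\phi(Z_t))\mathbf 1\{Y_t\ne Z_t\}]\le\frac{7\delta}N\sum_i\phi(i). \tag{7}$$

Let $c$ be a median of $X$, and put $\theta=\delta^{-2/3}$. If $jP(X\ne c)\le\theta$, then (7) with $\phi(i)=\mathbf 1\{x_i\ne c\}$ gives $P(\Delta\ne0)\le7\delta\theta=7\delta^{1/3}$, and we are done.

Otherwise let $u_i$ be $(x_i-c)/h$ clipped to $[-1,1]$. By continuity we can choose $h>0$ so that $(j/N)\sum_i u_i^2=\theta$. Put $\Delta'=\sum_t(u_{Y_t}-u_{Z_t})$. Then $\Delta=h\Delta'$ unless some mismatch $Y_t\ne Z_t$ involves an index with $|u_i|=1$. By (7), this exception has probability at most $7\delta\theta$.

Split $\Delta'$ into its martingale part and its predictable part. By (7), the martingale part has second moment at most $14\delta\theta$. The increments of the predictable part are

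$$-\frac{v(D_{m+t-1})}{N-m-t+1},$$

where $v$ is $u$ minus its average, so that $\sigma^2\le\theta/j$. Lemma 2 and the conditional moments in its proof give $E|v(D_{m+t-1})|\le6\sigma\sqrt n$. Hence the predictable part has first absolute moment at most $12j\sigma\sqrt n/N\le12\delta\sqrt\theta$. The inequalities of Chebyshev and Markov now give

$$P(|\Delta|>h)\le C\delta\theta.$$

Since $c$ is a median, $jE\min\{1,(X-X')^2/h^2\}\ge\theta/2$. By (F3), $W_j$ lies within $h$ of an endpoint of $I$ with probability at most $C\theta^{-1/2}$. The total error is at most $C(\delta\theta+\theta^{-1/2})=2C\delta^{1/3}$. ∎

### C. Comparison with Sampling with Replacement

**Theorem 2.** For every $y>0$ and $0\le z<1$,

$$\left|\log\frac{G_z(y)}{U_z(y)}\right|\le\frac C{(N(1-z))^{1/3}}. \tag{8}$$

**Proof.** Write $(a*\mu)(y)=\int a(y-s)\,\mu(ds)$, and for $k\ge1$ put

$$e_k=ka_k-\sum_{j=1}^ka_{k-j}*\mu_j.$$

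For $n\le N/4$, equation (4) gives, with $I=(0,y-S_m)$,

$$\sum_{k=1}^ne_k(y)=\sum_{j=1}^nA_{n-j}(y)\big[Q_{n-j}(x(J_j)\in I)-Q_{n-j}(W_j\in I)\big].$$

By Lemma 3,

$$\Big|\sum_{k=1}^ne_k(y)\Big|\le C(n/N)^{1/3}\,nA_n(y). \tag{9}$$

This also holds for $n>N/4$, because both terms defining $e_k(y)$ lie in $[0,A_{k-1}(y)]$. Summation by parts gives

$$\partial_zG_z-G_z*\partial_z\nu_z=\sum_{k\ge1}z^{k-1}e_k=(1-z)\sum_{n\ge1}z^{n-1}\sum_{k=1}^ne_k.$$

Apply (9) and (6), together with $\sum_nz^{n-1}n^{4/3}(2+n(1-z))\le C(1-z)^{-7/3}$. At every real $y$ we obtain

$$|\partial_zG_z-G_z*\partial_z\nu_z|\le\eta(z)G_z,\qquad\eta(z)=CN^{-1/3}(1-z)^{-4/3}. \tag{10}$$

Now fix $z$ and $y>0$, and for $0\le s\le z$ let

$$F(s)=\big(G_s*\exp(\nu_z-\nu_s)\big)(y).$$

The measure $\exp(\nu_z-\nu_s)$ is finite and positive, so convolution with it preserves (10). Hence $|F'(s)|\le\eta(s)F(s)$. We have $F\ge1$ and $F(z)=G_z(y)$, while $F(0)=U_z(y)$ by (F2). Integrating $F'/F$ gives (8). ∎

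### D. Bounds on the Termination Error

By (5), it remains to compare $G_1(r)$ with $U(r)$. We take $z=e^{-\kappa}$ with $0<\kappa\le1$, so that the right side of (8) is $O((\kappa N)^{-1/3})$.

**Proof of the first bound in (1).** Take $\kappa=1/N$. Then $e^{-1}G_1(r)\le G_z(r)\le G_1(r)$, and $G_z(r)\asymp U_z(r)$ by (8).

Let $\tau=\min\{n:W_n\ge r\}$, and let $\zeta$ be independent of $W$ with $P(\zeta\ge n)=z^n$. The difference $U(r)-U_z(r)$ is the expected number of records below $r$ after time $\zeta$. Such records require $\tau>\zeta$. By the strong Markov property at the first record after $\zeta$, the difference is at most $P(\tau>\zeta)U(r)$. Thus

$$U(r)\ge U_z(r)\ge P(\tau\le\zeta)U(r)\ge e^{-1}P(W_N\ge r)U(r).$$

Put $v_i=x_i-r/N$ and $s^2=\sum_i v_i^2$. The centered variable $\xi=W_N-r$ has variance $s^2$ and fourth moment at most $\sum_i v_i^4+3s^4\le4s^4$. Hölder's inequality gives $E|\xi|\ge s/2$, so $E\xi^+\ge s/4$. By the Cauchy–Schwarz inequality, $P(\xi\ge0)\ge1/16$, and this is also true when $s=0$. Hence $U_z(r)\asymp U(r)$. ∎

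**Proof of the second bound in (1).** Let $\omega=M/r\ge1/N$. By the first bound we may assume $\omega\le1/2$.

Cut the path $S$ at its records. This gives $K\ge1$ pieces with heights $h_1,\dots,h_K\in(0,M]$, followed by a tail without records. The total height is $R=\sum_i h_i\ge r$. Permuting the pieces gives a path with the same pieces and the same tail. So, conditionally on the set of pieces and the tail, their order is uniform. Put $\rho=E[K/R]$.

Work under this conditioning, and let $b_i$ be the total height preceding piece $i$. Exchanging pieces $i$ and $k$ shows that

$$P(b_i<r-M)\le P(b_k<r)\le P(b_i<r+M).$$

Multiply by $h_i$ and sum over $i$. For $y>0$, the sum $\sum_ih_i\mathbf 1\{b_i<y\}$ lies between $\min(y,R)$ and $y+M$. Therefore $r-M\le R\,P(b_k<r)\le r+2M$. Summing over $k$ and removing the conditioning gives

$$(r-M)\rho\le G_1(r)\le(r+2M)\rho. \tag{11}$$

For the independent walk, Wald's identity gives

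$$r\le U(r)\,EH\le r+M. \tag{12}$$

To compare $\rho$ with $1/EH$, let $\lambda>0$ and define

$$\widehat G=\int_0^\infty\lambda e^{-\lambda y}G_z(y)\,dy=E\sum_{\text{records }n}e^{-\kappa n-\lambda S_n}.$$

Define $\widehat U$ likewise from $U_z$. By Maclaurin's inequality, the conditional mean of the term belonging to the $i$-th record is at most $(K^{-1}\sum_ke^{-\lambda h_k})^i$. Summing over $i\ge0$ gives at most $K(1+\lambda M)/(\lambda R)$.

By Jensen's inequality, the same conditional mean is at least $e^{-i\Lambda/K}$, where $\Lambda=\lambda R+\kappa N$. Summing over $0\le i<K$ gives at least $K(1-e^{-\Lambda})/\Lambda\ge K/(1+\Lambda)$. Since $R\ge r$,

$$\Big(1+\frac{1+\kappa N}{\lambda r}\Big)^{-1}\le\frac{\lambda\widehat G}\rho\le1+\lambda M. \tag{13}$$

Next, $\widehat U=1/E[1-e^{-\kappa L-\lambda H}]$, and $EL=(N/r)EH$ by Wald's identity. The inequalities

$$\frac{\lambda H}{1+\lambda M}\le1-e^{-\kappa L-\lambda H}\le\kappa L+\lambda H$$

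show that $\lambda\widehat U\,EH$ obeys the same bounds as in (13).

Choose $\lambda=\omega^{1/5}/M$ and $\kappa=\omega^{-3/5}/N\le1$. Both bounds in (13) are then $\exp O(\omega^{1/5})$, and so is $\widehat G/\widehat U$ by (8). Thus $\rho\,EH=\exp O(\omega^{1/5})$. Together with (11) and (12), this proves the bound. ∎

**Proof of the third bound in (1).** Put $h=r+B$ and $\gamma=h/\sqrt V\ge N^{-1/2}$. Again we may assume $\gamma\le1/2$. Use $Q=Q_N$ with $y=r$, and let $V'=\sum_{i\notin D_m}x_i^2$. Summing (3) with $g(T)=\mathbf 1\{i\in T\}$ gives

$$Q(i\in D_m)\le E_Q\sum_{j=1}^{N-m}\frac1j\mathbf 1\{i\in J_j,\ 0<x(J_j)<r\}.$$

Condition on $m$ and $D_m$, with $i\notin D_m$. Then $i\in J_j$ with probability $j/(N-m)$. So the sum has conditional mean $P(0<x_i+x(T)<r)$, where $T$ is a subset of the other unused indices, obtained by choosing its size uniformly and then choosing uniformly among sets of that size.

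Equivalently, choose $t$ uniformly in $(0,1)$ and include each of those indices in $T$ independently with probability $t$. Given $t$, (F3) bounds the probability by $Ch/\sqrt{t(1-t)(V'-x_i^2)}$. Integrate over $t$, and use the trivial bound 1 when $V'<2B^2$. This yields

$$Q(i\in D_m)\le E_Q\big[\mathbf 1\{i\notin D_m\}\min\{1,Ch/\sqrt{V'}\}\big]. \tag{14}$$

Multiplying by $x_i^2$ and summing over $i$ gives

$$E_Q(V-V')\le Ch\,E_Q\sqrt{V'}\le C\gamma V.$$

Hence $Q(V'<V/2)\le C\gamma$. Substituting this into (14) gives $Q(i\in D_m)\le C\gamma$ for every $i$, so $E_Qm\le C\gamma N$. By Jensen's inequality,

$$1\ge\frac{G_z(r)}{G_1(r)}=E_Qe^{-\kappa m}\ge e^{-C\gamma\kappa N}. \tag{15}$$

For the independent walk, $\operatorname{Var}X\ge3V/(4N)$ and $|X-X'|\le2h$. Thus (F3) gives $P(0<W_j<r)\le C\gamma\sqrt{N/j}$. By (F2) and monotone convergence, $U=U_z*\exp(\nu_1-\nu_z)$. Only the restriction of $\nu_1-\nu_z$ to $(0,r)$ affects the value at $r$, so

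$$0\le\log\frac{U(r)}{U_z(r)}\le\sum_{j\ge1}\frac{\min(1,\kappa j)}jP(0<W_j<r)\le C\gamma\sqrt{\kappa N}. \tag{16}$$

Take $\kappa=\gamma^{-3/4}/N\le1$. The logarithmic errors in (8), (15) and (16) are then all $O(\gamma^{1/4})$. This completes the proof of Theorem 1. ∎

### E. Explicit Forms and the Role of the Rewards Margin

**Corollary 1.** For every list with $r>0$,

$$1-p\ \asymp\ \frac r{N\,E\min(H,r)}\ \asymp\ \frac1N\exp\Big(\sum_{j=1}^N\frac{P(0<W_j<r)}j\Big). \tag{17}$$

In particular, along any family of multisets, $1-p$ has order $r/N$ if and only if $E\min(H,r)$ stays bounded away from $0$ and $\infty$.

**Proof.** Wald's identity for the truncated heights gives $r\le U(r)E\min(H,r)\le2r$. This proves the first estimate.

For the second, take $z=e^{-1/N}$ and $\lambda=1/r$. We showed that $U(r)\asymp U_z(r)$. The renewal inequality $U_z(y+r)-U_z(y)\le U_z(r)$ gives $U_z(r)\asymp\widehat U$. By (F2),

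$$\log\widehat U=\int e^{-\lambda s}\nu_z(ds)=-\log E[1-z^Le^{-\lambda H}].$$

Differentiating in $\lambda$ and using $ue^{-u}\le1-e^{-u}$ gives $\int\lambda se^{-\lambda s}\nu_z(ds)\le1$. Since $|e^{-u}-\mathbf 1\{u<1\}|\le2ue^{-u}$, the quantities $\log\widehat U$ and $\nu_z((0,r))$ differ by at most 2. The latter differs from the sum in (17) by at most $\sum_{j\le N}(1-z^j)/j+\sum_{j>N}z^j/j\le2$. ∎

**Corollary 2.** If $M\le r$, then, however large the negative rewards are,

$$1-p=\big(1+O((M/r)^{1/5})\big)\,P(W_n>0\text{ for all }n\ge1). \tag{18}$$

**Proof.** By duality [12, Ch. XII] and Wald's identity, the last probability is $1/EL=r/(N\,EH)$. Now apply (1) and (12). ∎

The criterion in Corollary 1 can often be checked from two averages.

**Corollary 3.** Suppose that $r\ge1$ and

$$\frac1N\sum_i\min(x_i^-,1)\ge\alpha>0,\qquad\frac1N\sum_i(x_i^+)^2\le\beta.$$

Then $1-p\asymp r/N$, with constants depending only on $\alpha$ and $\beta$.

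**Proof.** The height $H$ is at least the positive part of the first step, and $EX^+\ge EX^-\ge\alpha$. By the Cauchy–Schwarz inequality,

$$\alpha^2\le E\min(X^+,1)\,E[X^+\max(X^+,1)]\le(\beta+\sqrt\beta)\,E\min(H,r).$$

For the other direction, let $U^-$ be the renewal measure of the weak descending ladder heights of $W$, taken in absolute value, with a missing height counted as $\infty$. Each such height is at least the negative part of its first step. Wald's identity therefore gives $U^-([0,t])\le(t+1)/\alpha$. Decomposing at time $L-1$ and using duality,

$$EH=\int E(X-s)^+\,U^-(ds)=E\int_0^{X^+}U^-([0,t])\,dt\le\frac{\beta/2+\sqrt\beta}\alpha.$$

Corollary 1 now applies. ∎

## III. EXAMPLES AND RESULTS INTERPRETATION

Table I lists five families of rewards. Its entries are derived analytically.

TABLE I. PROBABILITY OF COMPLETING THE EPISODE

| Case | Rewards | $r$ | $1-p$ |
|---|---|---|---|
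| 1 | $kx$ of $+1$, $x$ of $-1$ | $(k-1)x$ | $r/N$ |
| 2 | $+2$ and $-1$ | $1\ll r\ll N$ | $\sim2r/(3N)$ |
| 3 | equally many $\pm1$, one reward $N$ | $N$ | $\asymp N^{-1/2}$ |
| 4 | equally many $\pm1$, $N^{1/4}$ rewards $\pm\sqrt N$ | $\sqrt N$ | $\asymp N^{-5/8}$ |
| 5 | one reward $1$, all others $N^{-2}$ | $\sim1$ | $1$ |

Case 1 is the setting of [1].

In Case 2, let $t>1/3$ be the proportion of rewards $+2$. The probability $\varphi$ that $W$ ever reaches $-1$ satisfies $t(1+\varphi+\varphi^2)=1$. The probability in (18) is then

$$t(1-\varphi^2)=\frac rN\cdot\frac{1+\varphi}{2+\varphi}.$$

This approximates $1-p$ with relative error $O(r^{-1/5})$, uniformly in $N$. When $r=o(N)$ we have $\varphi\to1$, which gives the table entry.

Cases 3 and 4 are the multisets discussed in [4, Section 3], where the corresponding upper bounds are argued heuristically. Formula (17) proves them, together with matching lower bounds. In Case 3,

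$$P(0<W_j<r)=\tfrac12+O(j^{-1/2}+j/N),$$

so the sum in (17) is $\frac12\log N+O(1)$. In Case 4, this probability is $\frac12+O(j^{-1/2}+jN^{-3/4})$ for $j\le N^{3/4}$. For larger $j$ it is $O(N^{3/8}j^{-1/2})$ by (F3). The sum is therefore $\frac38\log N+O(1)$. In particular, Case 3 has average reward 1, yet its termination error tends to 1.

Case 5 shows that asymptotic exactness can fail when one reward dominates. Let $T_1$ and $T_2$ be the first two times at which $W$ draws the reward 1. Then

$$U(r)\sim E\min\{T_2,\max(T_1,N)\}\sim N\Big(\int_0^1(1+t)e^{-t}dt+\int_1^\infty e^{-t}dt\Big)=\Big(2-\frac2e\Big)N.$$

So $N(1-p)/U(r)\to e/(2e-2)\ne1$. The right side of (2) therefore cannot be replaced by a function of $N$ alone that tends to zero.

## IV. CONCLUSIONS AND FUTURE WORK

The termination formula for rewards $\pm1$ extends to all real rewards once the margin $r$ is replaced by the renewal function $U(r)$. The resulting value $U(r)/N$ always gives the probability of completing the episode up to absolute constant factors. It is asymptotically exact when the largest gain is small compared with the margin, or when no reward dominates the sum of squares.

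We have not computed the constants, and we do not claim that the exponents are optimal. It would be interesting to know whether the error in (18) is $O(M/r)$. Our estimates are relative to $1-p$, so relative estimates of a very small $p$ remain a separate problem. It would also be useful to extend Theorem 1 to rules that tolerate a fixed deficit before terminating.
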